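\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xh}{\widehat{\mathbf{X}}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Uh}{\widehat{\mathbf{U}}}
\newcommand{\Vh}{\widehat{\mathbf{V}}}
\newcommand{\Ut}{\widetilde{\mathbf{U}}}
\newcommand{\Vt}{\widetilde{\mathbf{V}}}
\newcommand{\Sh}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Matrix Completion from Adaptive One-Bit Dither Samples at the Entropy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
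\maketitle

\begin{abstract}
We determine how accurately a low-rank matrix can be completed from one-bit samples when the dithers may be designed. In the model of Eamaz, Yeganegi and Soltanalian, $m'$ random entries of an $n_1\times n_2$ matrix of rank $r$ are each compared with $m$ dithers. Existing error bounds decay polynomially in the number $N=mm'$ of bits. We let each dither depend on the earlier bits and give a polynomial-time scheme whose error, for a matrix with Gaussian factors, is $2^{-(1-o(1))N/d}$, where $d=r(n_1+n_2-r)$. No description of the matrix by $N$ bits has a better exponent, even if the encoder sees the whole matrix. The result holds already for $m=1$, as soon as $m'$ exceeds $d$ by a polylogarithmic factor. Over $\mu$-incoherent matrices with $\mu>1$, we find the exact minimax exponent, in which $d$ is replaced by $\mu r(n_1+n_2-\mu r)$. The scheme places each dither so as to \emph{bisect the one-bit polyhedron} in a tangent space. A multiscale mutual information argument shows that bisection shrinks the error, and not only the volume, at the optimal rate, although the directions of the cuts cannot be chosen. Under bounded noise of unknown distribution, the same decay continues down to the rate of unquantized noisy completion, up to a logarithm.
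\end{abstract}

\section{Introduction}
Matrix completion (MC) recovers a low-rank matrix from a small random set of its entries. In many applications, even those entries are not available as numbers. A low-cost analog-to-digital converter reports only whether its input exceeds a reference level, and the user of a recommender system may say only whether an item beats a given standard. The reference level is called a \emph{dither}.

Eamaz, Yeganegi and Soltanalian \cite{EYS} stressed that a dither, unlike noise, is under the control of the designer. They compare each of $m'$ sampled entries with $m$ dithers and study how recovery depends on the way these are generated. For uniform dithers they state an error bound that decays like $(mm')^{-1/5}$. They also propose an adaptive rule based on Bregman iterations, which they support by simulation. This leaves a basic question: \emph{how much can be gained by designing the dithers, and which design gains it?}

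Every design faces an evident limit. An $n_1\times n_2$ matrix of rank $r$ has $d=r(n_1+n_2-r)$ degrees of freedom, so $N=mm'$ bits cannot determine it to more than about $N/d$ binary digits. This limit looks out of reach. The sampler does not choose which entry it sees, each bit concerns a single entry, and nothing but bits is retained from the input. Bisecting each sampled entry on its own gives $m$ digits, which falls short by the whole oversampling factor $m'/d$. We show that the limit is nevertheless attained, with its exact constant and in polynomial time.

\subsection{Prior Arts}
One-bit MC was introduced in \cite{DPBW} and developed in \cite{CZ}, with unobserved noise in the role of the dither. Designed uniform dithers are analyzed in \cite{CWNW,EYS,EYS2}. The root mean square error bounds in these works decay at best like $N^{-1/2}$. For sub-Gaussian sensing vectors, the optimal nonadaptive rate is $N^{-1}$ up to logarithms \cite{CY}.

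Baraniuk \emph{et al.} \cite{BFNPW} showed that adaptive dithers give error $\exp(-cN/(s\log(n/s)))$ for $s$-sparse vectors in $\R^n$, and Foucart and Lynch \cite{FL} obtained exponential decay for low-rank matrices. These are the closest results in our feedback model. Both use Gaussian measurements. Both halve the error once per batch, with batches that exceed the number of degrees of freedom by at least an unspecified constant factor. Chou and G\"unt\"urk \cite{CG} reach the entropy exponent for Gaussian frames by noise shaping. Their quantizer carries the unquantized residual from one sample to the next, which is not allowed here. To our knowledge, no exponential decay in $N/d$ was known for one-bit MC, and the sharp exponent was not known for any of these problems when only bits are fed back.

Our scheme draws on several earlier ideas. Querying the posterior median goes back to Horstein \cite{Hor}, and cutting a polytope with the help of random samples to Bertsimas and Vempala \cite{BV}. Cuts along imposed directions are studied in contextual search \cite{LLV,LLS}, where one bounds the cumulative prediction loss up to a constant factor. Our potential is an information-theoretic relative of the multiscale Steiner potential of \cite{LLS}. Our initialization contracts, as does the multiscale initialization of Cai, Lu and You \cite{CLY} for unquantized entries, a norm that controls spectral, row, column and entrywise errors together. It converts bits into unbiased estimates by the inverse-density weighting of Lewbel \cite{Lew}. The flattening of leverage scores by rescaling is in the spirit of Forster \cite{For}.

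\subsection{Motivation and Contributions of the Paper}
When the error is exponentially small, the constant in the exponent is the price in bits of each digit of accuracy. Our aim is to find that price exactly. Our contributions are the following.\\
\textbf{1) The exact exponent of one-bit MC.} For any $m\ge1$, a polynomial-time scheme recovers a matrix with Gaussian factors to $(1-o(1))N/d$ digits, which no $N$-bit code can improve (Corollary~\ref{cor:gauss}). In the worst case over $\mu$-incoherent matrices, a digit costs $(1+o(1))\mu r(n_1+n_2-\mu r)$ comparisons, and this is necessary (Theorems~\ref{thm:main} and~\ref{thm:lower}).\\
\textbf{2) Optimality of bisection along imposed directions.} Theorem~\ref{thm:bis} treats general linear measurements. In its simplest case the directions form an arbitrary succession of well-conditioned bases, and each basis yields one digit of the unknown vector.\\
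\textbf{3) Noise and single comparisons.} We cover pre-quantization noise of unknown distribution (Theorem~\ref{thm:noise}) and, for moderate ranks, the case in which no entry is ever compared twice (Proposition~\ref{prop:distinct}).

\subsection{Organization and Notation}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\underline{\emph{Notation:}} Vectors and matrices are in bold, and $n=\max(n_1,n_2)\ge2$. We write $\|\mb A\|$, $\|\mb A\|_\F$, $\|\mb A\|_{\max}$ and $\|\mb A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. The $r$-th singular value is $\sigma_r(\mb A)$ and the pseudoinverse is $\mb A^\dagger$. The matrix $\mb E_\omega$ has a one at location $\omega$ and zeros elsewhere, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. Logarithms and information are in base two, except for $\ln$. The letters $C,C_0,C_1,\dots$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants. Running times count arithmetic operations on real numbers.

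\section{One-Bit Matrix Completion}\label{sec:model}
\subsection{Dithered One-Bit Sensing With Feedback}
Let $\Omega=(\omega_1,\dots,\omega_{m'})$ be independent uniformly distributed locations in $\X\in\R^{n_1\times n_2}$. The list is read $m$ times in the same order, once for each dither sequence. Put $N=mm'$ and $\omega_{t+m'}=\omega_t$. The observations are
\begin{equation}\label{eq:model}
y_t=\sgn(X_{\omega_t}-\tau_t),\qquad t=1,\dots,N,
\end{equation}
with $\sgn(0)=1$. A \emph{scheme} computes $\tau_t$ from $\Omega$, the bits $y_1,\dots,y_{t-1}$ and an independent random seed. It then computes an estimate $\Xh$ from $\Omega$, all the bits and the seed. Our schemes never look at future locations.

For a matrix $\X$ of rank $r$, let $\mb P$ and $\mb Q$ be the projectors onto its column and row spaces. Its coherence $\mu(\X)$ is the least $\mu$ such that $P_{ii}\le\mu r/n_1$ and $Q_{jj}\le\mu r/n_2$ for all $i,j$.

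\begin{definition}
Fix $\alpha>0$ and $\mu,\kappa\ge1$. The set $\mathcal K_r(\mu,\kappa)$ consists of the rank-$r$ matrices with $\mu(\X)\le\mu$, $\|\X\|_{\max}\le\alpha$ and $\sigma_r(\X)\ge\alpha/\kappa$. For $1\le\nu\le\mu$, such a matrix is \emph{$\nu$-balanced} if $\mu(\mb D_1\X\mb D_2)\le\nu$ for some diagonal matrices $\mb D_1,\mb D_2$ with diagonal entries in $[1/\kappa,1]$. We write
\[
d_\nu=\nu r(n_1+n_2-\nu r),\qquad d=d_1,\qquad \lambda=\log(mn\kappa).
\]
\end{definition}
Every member of $\mathcal K_r(\mu,\kappa)$ is $\mu$-balanced. The scheme knows $r,\alpha,\mu,\kappa,\nu$, but not $\mb D_1,\mb D_2$. Some incoherence is necessary, since a matrix supported on one unsampled entry cannot be told from zero, whatever $m$ is.

\subsection{One-Bit MC as a Local Linear Problem}
The tangent space $T$ to the rank-$r$ matrices at $\X$ has dimension $d$, and $\mb H-\Pi_T\mb H=(\mb I-\mb P)\mb H(\mb I-\mb Q)$. Let $\Xh$ also have rank $r$, with corresponding $\widehat{\mb P},\widehat{\mb Q},\widehat T$, and put $\mb H=\X-\Xh$. Then
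\begin{equation}\label{eq:geom}
\|\mb P-\widehat{\mb P}\|,\ \|\mb Q-\widehat{\mb Q}\|\le\frac{\|\mb H\|_\F}{\sigma_r(\X)},\qquad
\|\mb H-\Pi_{\widehat T}\mb H\|_\F\le\frac{\|\mb H\|_\F^2}{\sigma_r(\X)}.
\end{equation}
Indeed, projectors of equal rank satisfy $\|\mb P-\widehat{\mb P}\|=\|(\mb I-\widehat{\mb P})\mb P\|$, and $(\mb I-\widehat{\mb P})\mb P=(\mb I-\widehat{\mb P})\mb H\X^\dagger$. Likewise, $\mb H-\Pi_{\widehat T}\mb H=(\mb I-\widehat{\mb P})\mb H\X^\dagger\mb H(\mb I-\widehat{\mb Q})$.

Near a good estimate, \eqref{eq:model} is therefore a slightly perturbed linear model
\begin{equation}\label{eq:lin}
y_t=\sgn(\langle\bphi_t,\mb x\rangle+\xi_t-\tau_t),\qquad \mb x,\bphi_t\in\R^d,\quad\|\mb x\|,\|\bphi_t\|\le1,
\end{equation}
with known directions $\bphi_t$. The following property of the directions governs the exponent.

\begin{definition}
Let $g,L\ge1$. A finite list of vectors $\bphi_t\in\R^d$ is \emph{$(g,L)$-spread} if every subspace $W\subseteq\R^d$ satisfies
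\[
\#\{t:\|\Pi_W\bphi_t\|\ge1/L\}\ge g\dim W.
\]
\end{definition}
For example, a basis with smallest singular value $s\le1$ is $(1,\sqrt d/s)$-spread. Otherwise some unit vector $\mb w\in W$ would be orthogonal to all the counted vectors, and then $\sum_t\langle\bphi_t,\mb w\rangle^2<s^2$.

\subsection{One-Bit MC With Noisy Entries}
In the noisy model we observe
\begin{equation}\label{eq:noisy}
y_t=\sgn(X_{\omega_t}+Z_t-\tau_t).
\end{equation}
Here $Z_1,\dots,Z_{m'}$ are independent of each other and of $\Omega$, have mean zero, and satisfy $|Z_t|\le\sigma_z$. As in \cite{EYS}, all $m$ comparisons of a sample see the same noise, so $Z_{t+m'}=Z_t$. Only the bound $\sigma_z$ is known.

\section{Proposed Algorithms}\label{sec:alg}
\subsection{One-Bit Bisection}
The \emph{O}ne-\emph{B}it \emph{Bis}ection (OB-BIS) algorithm works in the model \eqref{eq:lin}. Its parameters are $\eta,\delta>0$ and an integer $S$. Let $\mathcal P_0=[-2d/\delta,2d/\delta]^d$ and draw $\mb v$ uniformly from $\mathcal P_0$. The algorithm searches for the shifted point $\mb u=\mb x+\mb v$. Step $t$ is as follows.
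\begin{enumerate}
\item Draw $2\lceil1/\eta\rceil+1$ independent uniform points from $\mathcal P_{t-1}$. Let $c_t$ be the median of their inner products with $\bphi_t$.
\item Draw $b_t$ uniformly from $[c_t-2^{-S},c_t+2^{-S}]$, and apply the dither $\tau_t=b_t-\langle\bphi_t,\mb v\rangle$.
\item Update the one-bit polyhedron: $\mathcal P_t=\{\mb p\in\mathcal P_{t-1}:y_t(\langle\bphi_t,\mb p\rangle-b_t)\ge0\}$.
\end{enumerate}
The output is $\widehat{\mb x}=\widehat{\mb u}-\mb v$, where $\widehat{\mb u}$ is a uniform point of the last polyhedron. The shift $\mb v$ turns a worst-case problem into an average-case one. The jitter in step 2 keeps the cuts away from $\mb u$, so that small perturbations $\xi_t$ change no bit.

\subsection{Coarse Rounds}
Linearization needs a starting point, which the following procedure supplies. Put $\rho_i=\sqrt{\mu r/n_i}$. For a matrix $\mb G$ with $n_i$ rows, and for $\mb H\in\R^{n_1\times n_2}$, define
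\[
[\mb G]_i=\max\Big\{\|\mb G\|,\frac{\|\mb G\|_{2,\infty}}{\rho_i}\Big\},\qquad
\|\mb H\|_\sharp=\max\Big\{[\mb H]_1,\ [\mb H^\top]_2,\ \frac{\|\mb H\|_{\max}}{\rho_1\rho_2}\Big\}.
\]
Up to constants, $\|\cdot\|_\sharp$ is the norm used in \cite{CLY}. A \emph{coarse round} takes an estimate $\Xh$, an error bound $\Delta$, and three batches of $k$ new locations each. Set
\[
h_0=\Delta\sqrt{\frac{\mu r}{n_1n_2}},\qquad h=\Delta\rho_1\rho_2,\qquad\Lambda=\ln(1+2\sqrt{\mu r}),\qquad\epsilon=C_1\Delta\sqrt{\frac{\mu rn\log^2n}{k}}.
\]
\begin{enumerate}
\item Draw independent offsets $s_t$ with density $f(s)=1/(2\Lambda(|s|+h_0))$ on $[-2h,2h]$, and apply $\tau_t=\widehat X_{\omega_t}+s_t$. For $j=0,1,2$, form
\[
\mb Y_j=\Xh+\frac{n_1n_2}{k}\sum_{t\in\text{batch }j}\zeta_t\mb E_{\omega_t},\qquad\zeta_t=\frac{y_t+\sgn(s_t)}{2f(s_t)}.
\]
\item Let $\Uh\Sh\Vh^\top$ be the part of the singular value decomposition of $\mb Y_0$ with singular values above $2\epsilon$. By convex programming, find $\Ut,\Vt$ with
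\begin{equation}\label{eq:feas}
\Uh^\top\Ut=\mb I,\qquad\Vh^\top\Vt=\mb I,\qquad[\Ut]_1\le2,\qquad[\Vt]_2\le2.
\end{equation}
\item Return $\X^+=\mb Y_1\Vt\Sh^{-1}\Ut^\top\mb Y_2$, or $\X^+=\mb 0$ if no singular value was kept.
\end{enumerate}

\subsection{The Complete Scheme}\label{sec:scheme}
For $0<\eta\le1/100$, set
\begin{equation}\label{eq:par}
\begin{gathered}
B=\lceil12\eta^{-2}d_\nu\log n\rceil,\qquad g=(1-2\eta)B/d_\nu,\qquad L=4\kappa^2n^2,\qquad\delta=1/(4nN),\\
S=\lceil C_2\eta^{-4}\lambda^2\rceil,\qquad k_0=\lceil(102C_1)^2\mu rn\log^2n\rceil.
\end{gathered}
\end{equation}

\emph{Phase 1.} Start from $\Xh=\mb 0$ and $\Delta=\alpha n$. Run $3S$ coarse rounds with $k=k_0$. After each round, replace $\Xh$ by $\X^+$ and halve $\Delta$.

\emph{Phase 2.} Reset $\Delta=4^{-S}\alpha/(2\kappa)$, and repeat the following \emph{stage} while enough comparisons remain.
\begin{enumerate}
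\item Identify the tangent space $\widehat T$ at $\Xh$ isometrically with $\R^d$. Run OB-BIS for $\lceil S/g\rceil B$ steps with $\bphi_t=\Pi_{\widehat T}\mb E_{\omega_t}$. When it requests a dither $\tau$, apply $\widehat X_{\omega_t}+\Delta\tau$.
\item Replace $\Xh$ by a best rank-$r$ approximation of $\Xh+\Delta\widehat{\mb x}$, and replace $\Delta$ by $2^{-(1-11\eta)S}\Delta$.
\end{enumerate}
The output is the last $\Xh$. If a subroutine fails or exceeds its polynomial time bound, the output is zero.

\section{Theoretical Discussion}\label{sec:theory}
\subsection{One-Bit MC Theoretical Guarantees}
For $\eta\in(0,1)$ and a sufficiently large constant $C_0$, our condition on the number of sampled locations is
\begin{equation}\label{eq:cond}
C_0\,\eta^{-5}\mu rn\lambda^4\le m'\le n_1n_2.
\end{equation}
For fixed $\eta$, this is within a polylogarithmic factor of the order $\mu rn\log n$ that exact completion requires even from unquantized entries \cite{CT}. Note that \eqref{eq:cond} implies $\min(n_1,n_2)\ge C_0\eta^{-5}\mu r\lambda^4$.

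\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. There is a scheme, with running time polynomial in $m$ and $n$, such that for every $\nu$-balanced $\X\in\mathcal K_r(\mu,\kappa)$, with probability at least $1-1/n$,
\[
\|\Xh-\X\|_\F\le\alpha\,2^{-(1-\eta)mm'/d_\nu}.
\]
In particular, the bound with $\nu=\mu$ holds on all of $\mathcal K_r(\mu,\kappa)$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The next theorem, proved in Appendix~\ref{app:lower}, shows that the constant $d_\mu$ is exact. It also shows that feedback is needed within each dither sequence, and not only between sequences.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:cond}, $\mu\ge1+\eta$ and $\kappa\ge4$.
\begin{enumerate}
\item For every scheme there is an $\X\in\mathcal K_r(\mu,\kappa)$ such that, with probability at least $1/2$,
\[
\|\Xh-\X\|_\F\ge\alpha\,2^{-(1+\eta)mm'/d_\mu}.
\]
\item If the dithers of each sequence depend on the bits only through earlier sequences, the same holds with the right side replaced by $\frac{\alpha}{64n^2}\big(\frac{rn}{e\mu m'}\big)^m$.
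\end{enumerate}
\end{theorem}

Typical matrices are $(1+o(1))$-balanced, so for them the coherence disappears from the exponent. The following statement, proved in Appendix~\ref{app:gauss}, concerns the Gaussian ensemble used in the experiments of \cite{EYS}.

\begin{corollary}\label{cor:gauss}
Let $\X=\X_1\X_2^\top$, where $\X_i\in\R^{n_i\times r}$ have independent $\mathcal N(0,1)$ entries, and let $C\eta^{-5}rn\log^5(mn)\le m'\le n_1n_2$. A polynomial-time scheme achieves
\[
\|\Xh-\X\|_\F\le2^{-(1-\eta)N/d}
\]
with probability at least $1-2/n$. Conversely, let $\Xh$ be decoded from any $N$ bits computed from the whole of $\X$, possibly with shared independent randomness. Then $\|\Xh-\X\|_{\max}\ge n^{-3}2^{-N/d}$ with probability at least $1-3/n$.
\end{corollary}
Thus, to first order, comparing random entries with thresholds is as efficient as the best possible compression of the matrix.

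\subsection{Convergence Analysis of Proposed Algorithms}
Bisection halves the volume of the polyhedron at each step, so the geometric mean of its axes decays like $2^{-t/d}$. The error, however, is governed by the longest axis, and we cannot aim a cut at that axis. The next theorem shows that this costs nothing in the exponent when the directions are evenly spread.

\begin{theorem}\label{thm:bis}
In the model \eqref{eq:lin}, let the directions be fixed and form consecutive blocks of length $B$, each of them $(g,L)$-spread. Let $\eta\le1/100$, $\delta\le1/2$ and $\ell=\log(BL/(\eta\delta))$. Suppose that
\[
S\ge C\eta^{-2}\ell(g+\ell)\qquad\text{and}\qquad|\xi_t|\le4^{-S}\ \text{for all }t.
\]
Then for every $\|\mb x\|\le1$, after $\lceil S/g\rceil$ blocks, OB-BIS satisfies
\[
\|\widehat{\mb x}-\mb x\|\le2^{-(1-10\eta)S}
\]
with probability at least $1-\delta$. This guarantee is met by an implementation whose running time is polynomial in $B$, $S$ and $1/\delta$.
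\end{theorem}
The proof is in Appendix~\ref{app:bis}. Each block yields about $g$ digits. The conditioning $L$ enters only through $\log L$, and only in the requirement on $S$. This is what allows us to pass from $\mu$ to $\nu$ in the next lemma, which is proved in Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:spread}
Assume \eqref{eq:par} and \eqref{eq:cond}, and let $\X\in\mathcal K_r(\mu,\kappa)$ be $\nu$-balanced. With probability at least $1-n^{-2}$, the following holds for every rank-$r$ matrix $\Xh$ with $\|\Xh-\X\|_\F\le\sigma_r(\X)/(2L)$. Over any $B$ consecutive times $t$, the vectors $\Pi_{\widehat T}\mb E_{\omega_t}$ are $(g,L)$-spread in $\widehat T$.
\end{lemma}

The coarse rounds are analyzed in Appendix~\ref{app:coarse}. We allow noise, and put $\Delta_z=\sigma_z\sqrt{n_1n_2/(\mu r)}$.

\begin{lemma}\label{lem:coarse}
Assume \eqref{eq:cond} and the model \eqref{eq:noisy}, and let $\X\in\mathcal K_r(\mu,\kappa)$. Fix $\Xh$, $\Delta\ge\max\{\|\X-\Xh\|_\sharp,\Delta_z\}$ with $\Delta>0$, and $k\ge\mu rn\log^2n$. If $C_1$ is large enough, then with probability at least $1-n^{-5}$ a coarse round returns a matrix of rank at most $r$ with $\|\X^+-\X\|_\sharp\le51\epsilon$. For $k=k_0$, this bound is at most $\Delta/2$.
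\end{lemma}

\subsection{Robustness to Noise and to the Sampling Model}
\begin{theorem}\label{thm:noise}
Under the assumptions of Theorem~\ref{thm:main} and in the model \eqref{eq:noisy}, a polynomial-time scheme achieves, with probability at least $1-1/n$,
\[
\|\Xh-\X\|_\F\le\alpha\,2^{-(1-\eta)mm'/d_\nu}+C\sigma_z\sqrt{n_1n_2}\,\sqrt{\frac{rn\log^2n}{\eta m'}}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:noise}. For fixed $\eta$, the second term is the usual rate of noisy completion from unquantized entries \cite{KLT}, up to the logarithm. It does not involve the dynamic range $\alpha$.

Independent locations occasionally coincide. The next result, proved in Appendix~\ref{app:distinct}, shows that for moderate ranks the scheme does not rely on this.

\begin{proposition}\label{prop:distinct}
Theorem~\ref{thm:main} also holds when $\omega_1,\dots,\omega_{m'}$ are drawn without replacement, provided that $\min(n_1,n_2)\ge C\eta^{-4}\mu^2r^2\lambda^5$.
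\end{proposition}
For example, take an $n\times n$ matrix with Gaussian factors and $r\le\sqrt n/\log^4n$. Comparing each entry \emph{exactly once}, in random order, determines every entry to $(1-o(1))n/(2r)$ binary digits.

\section{Discussion}\label{sec:disc}
With feedback, a comparison of a random entry is worth a full bit of an optimal code for a typical low-rank matrix. In the worst case over incoherent matrices, its worth is reduced by exactly the factor $d/d_\mu$. The results are theoretical. The constants in \eqref{eq:cond} are large, sampling from a polyhedron at every step is expensive, and we report no experiments.

Several questions remain open. We do not know whether a nearly linear-time rule attains the same exponent, or how far the logarithms in \eqref{eq:cond} and the rank condition in Proposition~\ref{prop:distinct} can be relaxed. If bits are flipped at random, one may ask whether the exponent is simply multiplied by the channel capacity. Our proof does not cover this case, because the posterior is no longer log-concave.

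\appendices
\section{Auxiliary Results}
We use the following known facts.

\textbf{(F1)} \emph{Matrix Bernstein} \cite{Tro}. Let $\mb S_t$ be independent $p\times q$ matrices with $\|\mb S_t\|\le a$, and let $\|\sum_t\E\mb S_t\mb S_t^\top\|$ and $\|\sum_t\E\mb S_t^\top\mb S_t\|$ be at most $v$. Then $\|\sum_t(\mb S_t-\E\mb S_t)\|\ge s$ has probability at most $(p+q)\exp(-s^2/(2v+4as/3))$.

\textbf{(F2)} \emph{Matrix Chernoff} \cite{Tro}. Let $\mb a_t\in\R^p$ be i.i.d.\ with $\|\mb a_t\|^2\le a$ and $\sum_t\E\mb a_t\mb a_t^\top=b\mb I$. Then the least eigenvalue of $\sum_t\mb a_t\mb a_t^\top$ is below $(1-\eta)b$ with probability at most $p\exp(-\eta^2b/(2a))$. The same holds for uniform sampling without replacement from a finite list \cite[Theorem~2.2]{Tro2}.

\textbf{(F3)} A linear functional of a uniform point of a convex body is log-concave. If its standard deviation is $s>0$, its density is at most $1/s$ \cite[Lemma~5.5]{LV}.

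\textbf{(F4)} Let a polytope in $[-R,R]^d$ be given by $M$ inequalities and contain a ball of radius $\rho$. It can be sampled within total variation distance $\delta$ of uniform in time polynomial in $d$, $M$, $\log(R/\rho)$ and $1/\delta$ \cite{DFK,LV}, after rounding by the ellipsoid method \cite{GLS}.

\textbf{(F5)} For a $p\times r$ standard Gaussian matrix $\mb G$, we have $\Pr(\sigma_r(\mb G)\le\sqrt p-\sqrt r-s)\le e^{-s^2/2}$ \cite{DS}. If $p=r$, then $\Pr(\sigma_r(\mb G)\le s)\le s\sqrt r$ \cite{Ede}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Theorem~\ref{thm:bis} and Lemmas~\ref{lem:spread} and~\ref{lem:coarse}. It suffices to take $\eta\le1/100$ and prove the bound with $20\eta$ in place of $\eta$, since rescaling $\eta$ only changes $C_0$.

Consider the scheme of Section~\ref{sec:scheme}. By \eqref{eq:cond}, we have $B\le m'\le n^2$, $1\le g\lesssim\eta^{-2}\lambda$ and $\ell\lesssim\lambda$. Hence, for $C_2$ large, $S$ meets the requirement of Theorem~\ref{thm:bis}, and also $\eta S\ge\max(g,2)$ and $2^S\ge L$. For $C_0$ large, Phase 1 uses $9Sk_0\le\eta m'$ comparisons, so all its locations are independent. A stage of Phase 2 uses
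\begin{equation}\label{eq:stage}
\lceil S/g\rceil B\le\frac{(S+g)d_\nu}{1-2\eta}\le(1+4\eta)Sd_\nu\le\eta m'
\end{equation}
comparisons.

By incoherence, $\|\X\|_\sharp=\|\X\|\le\alpha n$. Apply Lemma~\ref{lem:coarse} to each round, conditionally on the past. Except with probability $3Sn^{-5}\le n^{-3}$, Phase 1 ends with a matrix of rank at most $r$ such that
\[
\|\Xh-\X\|_\F\le\sqrt n\cdot\alpha n\,2^{-3S}\le4^{-S}\alpha/(2\kappa).
\]

Assume that the event of Lemma~\ref{lem:spread} holds, and that a stage begins with $\|\Xh-\X\|_\F\le\Delta\le4^{-S}\alpha/(2\kappa)$. Then $\Delta\le\sigma_r(\X)/(2L)$, so $\Xh$ has rank exactly $r$ and all blocks are $(g,L)$-spread. Put $\mb x=\Pi_{\widehat T}(\X-\Xh)/\Delta$. Then $\|\mb x\|\le1$, and \eqref{eq:geom} gives
\begin{equation}\label{eq:xi}
X_{\omega_t}=\widehat X_{\omega_t}+\Delta(\langle\bphi_t,\mb x\rangle+\xi_t),\qquad|\xi_t|\le\Delta/\sigma_r(\X)\le\tfrac12\,4^{-S}.
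\end{equation}
Conditionally on $\Omega$ and on all earlier randomness, $\mb x$ and the $\bphi_t$ are fixed, and Theorem~\ref{thm:bis} applies. Except with probability $\delta$,
\[
\|\Xh+\Delta\widehat{\mb x}-\X\|_\F\le\Delta\big(2^{-(1-10\eta)S}+4^{-S}\big).
\]
Passing to a best rank-$r$ approximation at most doubles the error. Since $\eta S\ge2$, the new error is at most $2^{-(1-11\eta)S}\Delta$, and the induction continues.

By \eqref{eq:stage}, the number of completed stages is at least $(1-2\eta)N/((1+4\eta)Sd_\nu)$. The final error is therefore at most $\alpha2^{-(1-17\eta)N/d_\nu}$. The total failure probability is at most $n^{-2}+n^{-3}+N\delta\le1/(2n)$. All parameters that affect the running time are polynomial in $m$ and $n$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k_i=\lceil n_i/\mu\rceil+1$. By the assumptions, $r\le k_i\le n_i$. By the Schur--Horn theorem, there are $\mb U_i\in\R^{k_i\times r}$ with orthonormal columns and all squared row norms equal to $r/k_i$. We use matrices supported on the top left $k_1\times k_2$ block and close to $\X_0=\frac\alpha2\mb U_1\mb U_2^\top$.

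Let $T_0$ be the tangent space at $\X_0$ within $\R^{k_1\times k_2}$. Its dimension is $D=r(k_1+k_2-r)\ge d_\mu/\mu^2$. Let $\mb H\in T_0$ satisfy $\|\mb H\|_\F\le a=\alpha/(16n^2)$. In orthonormal bases that extend $\mb U_1$ and $\mb U_2$, write
\[
\mb H=\begin{pmatrix}\mb H_{11}&\mb H_{12}\\ \mb H_{21}&\mb 0\end{pmatrix},\qquad
\X(\mb H)=\X_0+\mb H+\begin{pmatrix}\mb 0&\mb 0\\ \mb 0&\mb H_{21}(\frac\alpha2\mb I+\mb H_{11})^{-1}\mb H_{12}\end{pmatrix}.
\]
Then $\X(\mb H)$ has rank $r$ and $\|\X(\mb H)-\X_0\|_\F\le2a$. Its entries are therefore bounded by $\alpha$, and $\sigma_r(\X(\mb H))\ge\alpha/4$. By \eqref{eq:geom}, the rows of its two projectors have norm at most
\[
\sqrt{r/k_i}+1/(4n^2)\le\sqrt{r/(k_i-1)}\le\sqrt{\mu r/n_i}.
\]
Thus $\X(\mb H)\in\mathcal K_r(\mu,\kappa)$.

Draw $\mb H$ uniformly from the ball of radius $a$ in $T_0$, and fix $\Omega$ and the seed. We have $\Pi_{T_0}(\X(\mb H)-\X_0)=\mb H$. Hence, if the scheme has at most $M$ possible outputs,
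\begin{equation}\label{eq:vol}
\Pr\big(\|\Xh-\X(\mb H)\|_\F\le\tfrac a4M^{-1/D}\big)\le M\big(\tfrac14M^{-1/D}\big)^D\le\tfrac14.
\end{equation}

1) Let $q$ be the number of $t\le m'$ for which $\omega_t$ lies in the block. A bit taken outside the block is determined by the earlier bits, so we may take $M=2^{mq}$. The binomial variable $q$ has mean at least $m'/\mu^2\ge C_0\eta^{-5}$ and at most $(1+\eta/4)m'/\mu^2$. By Chebyshev's inequality, $q\le(1+\eta/4)^2m'/\mu^2$ with probability at least $3/4$. In that case $mq/D\le(1+3\eta/5)N/d_\mu$. Moreover, $\log(64n^2)\le(2\eta/5)N/d_\mu$ by \eqref{eq:cond}. With \eqref{eq:vol}, the claimed bound holds with probability at least $1/2$ for a random $\mb H$, and hence for some fixed $\mb H$.

2) Suppose that $n_1=n$, and restrict to $\mb H_{12}=\mb 0$. Then $\X(\mb H)$ is an affine function of $\mb H$ on a space of dimension $D'=rk_1$, where $rn/\mu\le D'\le m'$. Given the earlier sequences, one sequence cuts this space by at most $m'$ fixed hyperplanes into at most $(em'/D')^{D'}$ cells. Outside a null set, there are thus at most $M=(em'/D')^{mD'}$ outputs. Apply \eqref{eq:vol} in dimension $D'$.\hfill$\blacksquare$

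\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}
We may assume $\eta\le1/4$. The hypothesis gives $n_i\ge C\eta^{-5}r\log^5n$. Let $\overline\X_i$ be $\X_i$ with its rows scaled to unit length. By Gaussian tail and density bounds, (F5) and (F2), the following hold for $i=1,2$ with probability at least $1-1/n$:
\begin{itemize}
\item every row of $\X_i$ has norm at least $n^{-3}$, and squared norm $O(r\log n)\le n$;
\item $\sigma_r(\X_i)\ge\sqrt{n_i}/2$ and $\sigma_r(\overline\X_i)^2\ge(1-\eta)n_i/r$.
\end{itemize}
Then $\X\in\mathcal K_r(\mu,\kappa)$ with $\alpha=n$, $\mu=O(\log n)$ and $\kappa=n^4$. Choosing $\mb D_i$ so that $\mb D_i\X_i=n^{-3}\overline\X_i$ shows that $\X$ is $\nu$-balanced with $\nu=1/(1-\eta)$. Since $d_\nu\le\nu d$ and $\log\alpha\le\eta N/d$, Theorem~\ref{thm:main} gives error at most $2^{-(1-3\eta)N/d}$. Rescaling $\eta$ proves the first claim.

For the converse, let $\mb G_i$ consist of the first $r$ rows of $\X_i$. By (F5), the event $\mathcal E=\{\sigma_r(\mb G_1),\sigma_r(\mb G_2)\ge n^{-2}\}$ has probability at least $1-2/n$. Given $\mb G_2$, the first $r$ columns of $\X$ consist of $n_1$ independent rows with law $\mathcal N(\mb 0,\mb G_2\mb G_2^\top)$. Given also $\X_1$, the first $r$ rows of the remaining part consist of $n_2-r$ independent columns with law $\mathcal N(\mb 0,\mb G_1\mb G_1^\top)$. These are $d$ entries in total. Bounding the Gaussian densities gives, for any fixed matrix $\mb A$,
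\[
\Pr(\mathcal E\text{ and }\|\X-\mb A\|_{\max}\le s)\le(2sn^2/\sqrt{2\pi})^d\le(n^2s)^d.
\]
Fix the shared randomness, take $s=n^{-3}2^{-N/d}$, and sum over the $2^N$ possible outputs. The sum is at most $1/n$.\hfill$\blacksquare$

\section{Convergence Analysis of OB-BIS}\label{app:bis}
We prove Theorem~\ref{thm:bis}. Put $J=\lceil S/g\rceil$ and $\theta=\eta/(g+\ell)$. The spread condition with $W=\R^d$ gives $B\ge gd$.

In Steps 1--4 we study an ideal experiment, in which $\mb u$ is uniform on $\mathcal P_0$, sampling is exact, and $y_t=\sgn(\langle\bphi_t,\mb u\rangle-b_t)$. Let $\mathcal F_t=(b_1,y_1,\dots,b_t,y_t)$. Given $\mathcal F_t$, the point $\mb u$ is uniform on $\mathcal P_t$. Let $\bSig_t$ be its conditional covariance, with eigenvalues $a_{t,1}^2\ge\dots\ge a_{t,d}^2$, where $a_{t,j}\ge0$. With an independent $\mb w\sim\mathcal N(\mb 0,\mb I_d)$, define
\[
A_t=\E\sum_{j=1}^da_{t,j}^\theta,\qquad F_t(z)=I(\mb u;\mb u+z\mb w\mid\mathcal F_t),\qquad\Psi_t=\int_0^\infty F_t(z)\,\theta z^{\theta-1}\,dz.
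\]
The conditional mutual information $F_t(z)\ge0$ is averaged over $\mathcal F_t$. It measures how many bits are still missing at resolution $z$.

\emph{Step 1: the potential is bounded by the axes.} The Gaussian law maximizes entropy for a given covariance, so $F_t(z)\le\E\sum_j\frac12\log(1+a_{t,j}^2/z^2)$. Integration by parts gives
\[
\int_0^\infty\tfrac12\ln\Big(1+\frac{a^2}{z^2}\Big)\theta z^{\theta-1}dz=a^\theta\int_0^\infty\frac{z^{\theta-1}}{1+z^2}\,dz\le a^\theta\Big(\frac1\theta+1\Big).
\]
Therefore
\begin{equation}\label{eq:psiA}
\Psi_t\le\frac{1+\theta}{\theta\ln2}\,A_t.
\end{equation}

\emph{Step 2: a cut gains almost one bit at all fine resolutions at once.} Given $\mathcal F_{t-1}$, the cut $b_t$ is independent of $(\mb u,\mb w)$, and $y_t$ is a function of $(\mb u,b_t)$. The chain rule gives
\begin{equation}\label{eq:chain}
F_{t-1}(z)-F_t(z)=I(y_t;\mb u+z\mb w\mid\mathcal F_{t-1},b_t).
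\end{equation}
Let $s_t=(\bphi_t^\top\bSig_{t-1}\bphi_t)^{1/2}$. Fix a value of $\mathcal F_{t-1}$ and a resolution $z$ with $2^{-S}\le z\le\eta^2s_t$. Let $G$ be the conditional distribution function of $\langle\bphi_t,\mb u\rangle$. By (F3), $G$ is Lipschitz with constant $1/s_t$. We use the standard bounds $1-4(p-\frac12)^2\le h_2(p)\le2\sqrt p$ for the binary entropy $h_2$.

The variable $G(c_t)$ is the median of $K=2\lceil1/\eta\rceil+1$ independent uniform variables. It has mean $1/2$ and variance $1/(4(K+2))\le\eta/4$. Also $|G(b_t)-G(c_t)|\le2^{-S}/s_t\le\eta^2$. Hence the entropy of $y_t$ given $b_t$ is
\[
\E\,h_2(G(b_t))\ge1-8(\eta/4+\eta^4)\ge1-3\eta.
\]
On the other hand, for each $b_t$, the guess $\sgn(\langle\bphi_t,\mb u+z\mb w\rangle-b_t)$ differs from $y_t$ with probability at most $z\,\E|\langle\bphi_t,\mb w\rangle|/s_t\le\eta^2$. By Fano's inequality, the entropy of $y_t$ given $b_t$ and $\mb u+z\mb w$ is at most $h_2(\eta^2)\le2\eta$.

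So the information in \eqref{eq:chain} is at least $1-5\eta$ for such values of $\mathcal F_{t-1}$, and it is nonnegative for all others. Averaging over $\mathcal F_{t-1}$ and integrating over $z$, we obtain
\begin{equation}\label{eq:drop}
\Psi_{t-1}-\Psi_t\ge(1-5\eta)\,\eta^{2\theta}\,\E s_t^\theta-2^{-\theta S}.
\end{equation}

\emph{Step 3: a block meets every axis $g$ times.} Consider a block that ends at time $p$, and a time $t$ in it. The law of total variance gives $s_t^2\ge\E[\bphi_t^\top\bSig_p\bphi_t\mid\mathcal F_{t-1}]$. Put $\bar s_t=(\bphi_t^\top\bSig_p\bphi_t)^{1/2}$. By concavity of $s\mapsto s^{\theta/2}$, we have $\E s_t^\theta\ge\E\bar s_t^{\,\theta}$.

Let $W_j$ be spanned by the top $j$ eigenvectors of $\bSig_p$. Then $\bar s_t\ge a_{p,j}\|\Pi_{W_j}\bphi_t\|$, so at least $gj$ times in the block have $\bar s_t\ge a_{p,j}/L$. It follows that
\[
\#\{t\text{ in the block}:L\bar s_t>z\}\ge g\,\#\{j:a_{p,j}>z\}\qquad\text{for all }z>0.
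\]
Integration against $\theta z^{\theta-1}dz$ gives $\sum_t\bar s_t^{\,\theta}\ge gL^{-\theta}\sum_ja_{p,j}^\theta$. Our choice of $\theta$ ensures that $(\eta^2/L)^\theta\ge2^{-2\ell\theta}\ge1-2\eta$. Summing \eqref{eq:drop} over the block therefore yields
\begin{equation}\label{eq:block}
\Psi_{p-B}-\Psi_p\ge(1-7\eta)gA_p-B2^{-\theta S}.
\end{equation}

\emph{Step 4: solving the recursion.} Put $\gamma=(1-7\eta)g\theta\ln2/(1+\theta)$. Since $\gamma\le\eta$ and $\theta\le\eta$, we have $\log(1+\gamma)\ge(1-9\eta)g\theta$. By \eqref{eq:psiA} and \eqref{eq:block}, $(1+\gamma)\Psi_p\le\Psi_{p-B}+B2^{-\theta S}$. Thus
\[
\Psi_{jB}\le(1+\gamma)^{-j}\Psi_0+B2^{-\theta S}/\gamma\qquad\text{for }j\le J.
\]
Use this with $j=J-1$, and apply \eqref{eq:block} to the last block together with $\Psi_{JB}\ge0$. Each of $B$, $1/\gamma$ and $\Psi_0$ is at most $2^{O(\ell)}$, the last by \eqref{eq:psiA}. Since $gJ\ge S$, we get
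\[
A_{JB}\le2^{O(\ell)}\,2^{-(1-9\eta)\theta S}.
\]
Given $\mathcal F_{JB}$, the points $\widehat{\mb u}$ and $\mb u$ are independent and have the same law. Hence $\E\|\widehat{\mb u}-\mb u\|^\theta\le\E(2\operatorname{tr}\bSig_{JB})^{\theta/2}\le2A_{JB}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\big(\|\widehat{\mb u}-\mb u\|>2^{-(1-10\eta)S}\big)\le2^{O(\ell)-\eta\theta S}\le\delta/4,
\end{equation}
because $\eta\theta S\ge C\ell$ by assumption.

\emph{Step 5: return to the actual experiment.} Owing to the jitter, $|\langle\bphi_t,\mb u\rangle-b_t|\le4^{-S}$ has probability at most $2^{-S}$ for each $t$. The probability that this happens for some $t$ is at most $SB2^{-S}\le\delta/4$. Let $\mathcal G$ be the event that it never happens, that $\mb u\in\mathcal P_0$, and that $\|\widehat{\mb u}-\mb u\|\le2^{-(1-10\eta)S}$. This event is determined by $\mb u$ and the randomness other than $\mb v$. By \eqref{eq:markov}, it has probability at least $1-\delta/2$ when $\mb u$ is uniform on $\mathcal P_0$.

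The law of $\mb x+\mb v$ is within total variation distance $\|\mb x\|_1\delta/(4d)\le\delta/4$ of that uniform law. So $\Pr(\mathcal G)\ge1-3\delta/4$ when $\mb u=\mb x+\mb v$. On $\mathcal G$, by induction on $t$, perturbations $|\xi_t|\le4^{-S}$ change no bit, and $\widehat{\mb x}-\mb x=\widehat{\mb u}-\mb u$.

Finally, on $\mathcal G$ every $\mathcal P_t$ contains all points of $\mathcal P_0$ within distance $4^{-S}$ of $\mb u$. It therefore contains a ball of radius $4^{-S}/(2\sqrt d)$. By (F4), each of the at most $KSB+1$ samples can be drawn in polynomial time with total variation error $\delta/(4(KSB+1))$. Coupling these samples with exact ones adds at most $\delta/4$ to the failure probability.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
The tangent space at $\mb D_1\X\mb D_2$ is $T'=\mb D_1T\mb D_2$. For every location $\omega$,
\[
\|\Pi_{T'}\mb E_\omega\|_\F^2\le1-\Big(1-\frac{\nu r}{n_1}\Big)\Big(1-\frac{\nu r}{n_2}\Big)=\frac{d_\nu}{n_1n_2}.
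\]
For a uniform $\omega$, the second moment of $\Pi_{T'}\mb E_\omega$ is the identity on $T'$ divided by $n_1n_2$. A window of $B\le m'$ consecutive times contains independent locations, and there are at most $m'$ different windows. Apply (F2) to each window and take the trace over a subspace. Except with probability $m'd\exp(-\eta^2B/(2d_\nu))\le n^{-2}$, every window and every subspace $W'\subseteq T'$ of dimension $j\ge1$ satisfy
\[
\sum_t\|\Pi_{W'}\mb E_{\omega_t}\|_\F^2\ge\frac{(1-\eta)Bj}{n_1n_2}.
\]
The terms below $\eta/(n_1n_2)$ contribute at most $\eta Bj/(n_1n_2)$, and no term exceeds $d_\nu/(n_1n_2)$. Hence at least $gj$ times in the window have $\|\Pi_{W'}\mb E_{\omega_t}\|_\F\ge\sqrt{\eta/(n_1n_2)}\ge n^{-2}$.

Now let $\widehat W\subseteq\widehat T$ have dimension $j$. By \eqref{eq:geom}, $\|\Pi_T-\Pi_{\widehat T}\|\le1/L\le1/2$. So $W'=\mb D_1(\Pi_T\widehat W)\mb D_2$ also has dimension $j$. Let $\omega$ be the location at one of the times just found for $W'$. There is a unit matrix $\mb H'\in W'$ with $H'_\omega\ge n^{-2}$. Normalizing $\mb D_1^{-1}\mb H'\mb D_2^{-1}$ gives a unit matrix $\mb H\in\Pi_T\widehat W$ with $H_\omega\ge\kappa^{-2}n^{-2}=4/L$.

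Write $\mb H=\Pi_T\widehat{\mb H}$ with $\widehat{\mb H}\in\widehat W$. Then $\|\widehat{\mb H}\|_\F\le2$ and $\|\widehat{\mb H}-\mb H\|_\F\le2/L$. Thus $\widehat H_\omega\ge2/L$, and $\|\Pi_{\widehat W}\mb E_\omega\|_\F\ge\widehat H_\omega/\|\widehat{\mb H}\|_\F\ge1/L$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}
\emph{Step 1: one bit gives an unbiased residual.} Let $\mb H=\X-\Xh$ and $w=H_{\omega_t}+Z_t$. Since $\sigma_z\le h_0\le h$, we have $|w|\le2h$. The variable $\zeta_t$ equals $\sgn(w)/f(s_t)$ if $s_t$ lies between $0$ and $w$, and it vanishes otherwise. So $|\zeta_t|\le6\Lambda h$, and averaging over $s_t$ gives
\[
\E_s\zeta_t=w,\qquad\E_s\zeta_t^2=\Lambda(w^2+2h_0|w|)\le\Lambda(2w^2+h_0^2).
\]
Given $\omega_t=(i,j)$, the variable $\zeta_t$ therefore has mean $H_{ij}$ and second moment at most $\Lambda(2H_{ij}^2+3h_0^2)$. These bounds sum to at most $5\Lambda\Delta^2\rho_1^2$ along a row, and to at most $5\Lambda\Delta^2\rho_2^2$ along a column.

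\emph{Step 2: concentration.} Put $\mb S_t=(n_1n_2/k)\zeta_t\mb E_{\omega_t}$ and $\beta=\Lambda\mu rn/k$. Then $\mb W_j=\mb Y_j-\X$ is the sum of $\mb S_t-\E\mb S_t$ over batch $j$. By Step 1, the matrices $\mb S_t$ satisfy (F1) with $a=6\beta\Delta$ and $v=5\beta\Delta^2$. For a fixed $\mb G$ with $\|\mb G\|_{2,\infty}\le\rho_2$, the $i$-th rows of the matrices $\mb S_t\mb G/\rho_1$ satisfy (F1) with the same $a$ and $v$. The same is true after transposition.

Note that $\beta\log n\lesssim\mu rn\log^2n/k\le1$, and that $\Ut,\Vt$ are independent of batches 1 and 2. For $C_1$ large, a union bound shows that with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:conc}
\|\mb W_j\|\le\epsilon\quad(j=0,1,2),\qquad[\mb W_1\Vt]_1\le2\epsilon,\qquad[\mb W_2^\top\Ut]_2\le2\epsilon,
\end{equation}
where the last two bounds are asserted whenever \eqref{eq:feas} has been solved. Assume \eqref{eq:conc} from now on.

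\emph{Step 3: feasibility.} By incoherence, a matrix $\mb G$ whose columns lie in the column space of $\X$ has $[\mb G]_1=\|\mb G\|$, and similarly for the row space. Also, $\|\mb A\|_\sharp=\|\mb A\|$ whenever $\mb A=\mb P\mb A\mb Q$.

Let $\mb K=\Uh\Sh\Vh^\top$ and $\mb R=\X-\mb K$. By Weyl's inequality $\mb K$ has rank at most $r$, and clearly $\|\mb R\|\le3\epsilon$. If $\mb K=\mb 0$, then $\|\X\|_\sharp\le3\epsilon$ and we are done. Otherwise,
\[
(\mb I-\mb Q)\Vh=(\mb I-\mb Q)\mb W_0^\top\Uh\Sh^{-1}
\]
has norm at most $1/2$. Thus $\Vt_\star=\mb Q\Vh(\Vh^\top\mb Q\Vh)^{-1}$ satisfies $\Vh^\top\Vt_\star=\mb I$ and $[\Vt_\star]_2=\|\Vt_\star\|\le2/\sqrt3$. The same argument applies to $\Uh$. So \eqref{eq:feas} is feasible with a constant margin, and it can be solved in polynomial time \cite{GLS}.

\emph{Step 4: the error.} Let $\mb M=\Vt\Sh^{-1}\Ut^\top$. By \eqref{eq:feas}, we have $\mb K\mb M=\Uh\Ut^\top$, $\mb M\mb K=\Vt\Vh^\top$, $\mb K\mb M\mb K=\mb K$ and $\|\mb M\|\le2/\epsilon$. Hence
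\[
\|\X\mb M\X-\X\|_\sharp=\|\mb K\mb M\mb R+\mb R\mb M\mb K+\mb R\mb M\mb R-\mb R\|\le(6+6+18+3)\epsilon.
\]
The matrix $\mb A_1=\X\Vt\Sh^{-1}=\Uh+\mb R\Vt\Sh^{-1}$ has $[\mb A_1]_1=\|\mb A_1\|\le4$. Likewise, $\mb A_2=\X^\top\Ut\Sh^{-1}$ has $[\mb A_2]_2\le4$. Finally,
\[
\X^+-\X\mb M\X=(\mb W_1\Vt)\mb A_2^\top+\mb A_1(\mb W_2^\top\Ut)^\top+(\mb W_1\Vt)\Sh^{-1}(\mb W_2^\top\Ut)^\top.
\]
In general $\|\mb G_1\mb C\mb G_2^\top\|_\sharp\le[\mb G_1]_1\|\mb C\|[\mb G_2]_2$. By \eqref{eq:conc}, the three terms contribute at most $8\epsilon$, $8\epsilon$ and $2\epsilon$. The total is $51\epsilon$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
As before, take $\eta\le1/100$ and rescale it at the end. Reserve the last $\lceil2\eta m'\rceil$ positions of $\Omega$, and run the scheme of Section~\ref{sec:scheme} on the other positions. Interrupt it before any round with $\Delta<\Delta_z$, and before any stage with $\sigma_z>4^{-S}\Delta/2$.

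Until an interruption, the proof in Appendix~\ref{app:main} applies. Indeed, Lemma~\ref{lem:coarse} covers the rounds, and in a stage the noise adds at most $4^{-S}/2$ to $|\xi_t|$ in \eqref{eq:xi}. If there is no interruption, the error is at most $\alpha2^{-(1-20\eta)N/d_\nu}$.

At an interruption, either $\|\Xh-\X\|_\sharp\le\Delta_z$ or $\|\Xh-\X\|_\F\le2\cdot4^S\sigma_z$. Since $\|\cdot\|_\sharp\le\|\cdot\|_\F/(\rho_1\rho_2)$, in both cases $\|\Xh-\X\|_\sharp\le2^{2S+1}\Delta_z$. The reserved samples are independent of everything used so far, and they are read at the very end of the last sequence. Spend at most $\eta m'$ of them on $2S+1$ coarse rounds with $k=k_0$, which reduce the bound to $\Delta_z$. Then run one more round with $\Delta=\Delta_z$ and $k=\lfloor\eta m'/3\rfloor$. By Lemma~\ref{lem:coarse}, its output satisfies
\[
\|\X^+-\X\|_\F\le\sqrt{2r}\cdot51\,C_1\Delta_z\sqrt{\frac{\mu rn\log^2n}{k}}\lesssim\sigma_z\sqrt{n_1n_2}\,\sqrt{\frac{rn\log^2n}{\eta m'}}.
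\]
These additional rounds fail with total probability at most $n^{-3}$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:distinct}}\label{app:distinct}
Lemma~\ref{lem:spread} is unchanged, by the last sentence of (F2). Only Phase 1 needs attention. There we simulate $N_0=9Sk_0$ independent locations as follows. When $j$ locations have been read, with probability $j/(n_1n_2)$ we repeat a uniformly chosen one of them, and otherwise we read the next location of $\Omega$. At a repeat we make no comparison and set $\zeta_t=0$.

Each $\mb W_j$ then differs from the matrix analyzed in Appendix~\ref{app:coarse} by a matrix $\mb N$, the sum of the omitted terms $\mb S_t$. After enlarging $C_1$, the unmodified matrices satisfy \eqref{eq:conc} with $\epsilon/2$ in place of $\epsilon$.

By the Chernoff bound, except with probability $n^{-4}$, no row receives more than $2N_0/n_1$ draws and no column more than $2N_0/n_2$. As long as this holds, a draw is a repeat in a given row with conditional probability at most $2N_0/(n_1^2n_2)$. So, except with probability $n^{-7}$, a given batch has $O(k_0N_0/(n_1^2n_2)+\log n)$ repeats in that row. The same reasoning applies to columns, and we take a union bound over batches, rows and columns. Each omitted term has size at most $6\Lambda\Delta\mu r\sqrt{n_1n_2}/k_0$. Hence every row of $\mb N$ has $\ell_1$-norm at most
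\[
C\Lambda\Delta\mu r\Big(\frac{N_0}{n_1n_2}+\frac{n\log n}{k_0}\Big)\sqrt{\frac{n_2}{n_1}}\le\frac\epsilon2\,\frac{\rho_1}{\rho_2}.
\]
Here we used $\epsilon\ge\Delta/200$, the additional hypothesis for the first term, and a large $C_1$ for the second. Similarly, every column has $\ell_1$-norm at most $(\epsilon/2)\rho_2/\rho_1$.

The Schur test gives $\|\mb N\|\le\epsilon/2$. The triangle inequality gives $\|\mb N\Vt\|_{2,\infty}\le\epsilon\rho_1$ and $\|\mb N^\top\Ut\|_{2,\infty}\le\epsilon\rho_2$. So \eqref{eq:conc} still holds, and the rest of the proof is unchanged.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{EYS} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``Matrix completion from one-bit dither samples,'' arXiv:2310.03224, 2023.
\bibitem{DPBW} M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol.~3, 2014.
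\bibitem{CZ} T.~T. Cai and W.-X. Zhou, ``A max-norm constrained minimization approach to 1-bit matrix completion,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\bibitem{CWNW} J.~Chen, C.-L. Wang, M.~K. Ng, and D.~Wang, ``High dimensional statistical estimation under uniformly dithered one-bit quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{EYS2} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion,'' arXiv:2311.05052, 2023.
\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.
\bibitem{BFNPW} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
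\bibitem{FL} S.~Foucart and R.~G. Lynch, ``Recovering low-rank matrices from binary measurements,'' \emph{Inverse Probl. Imaging}, vol.~13, 2019.
\bibitem{CG} E.~Chou and C.~S. G\"unt\"urk, ``Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements,'' \emph{Constr. Approx.}, vol.~44, 2016.
\bibitem{Hor} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, 1963.
\bibitem{BV} D.~Bertsimas and S.~Vempala, ``Solving convex programs by random walks,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{LLV} I.~Lobel, R.~Paes Leme, and A.~Vladu, ``Multidimensional binary search for contextual decision-making,'' \emph{Oper. Res.}, vol.~66, 2018.
\bibitem{LLS} A.~Liu, R.~Paes Leme, and J.~Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. ACM-SIAM SODA}, 2021.
\bibitem{CLY} J.-F. Cai, X.~Lu, and J.~You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
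\bibitem{Lew} A.~Lewbel, ``Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables,'' \emph{J. Econometrics}, vol.~97, 2000.
\bibitem{For} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{KLT} V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Ann. Statist.}, vol.~39, 2011.
\bibitem{Tro} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{Tro2} J.~A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol.~3, 2011.
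\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol.~30, 2007.
\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan, ``A random polynomial-time algorithm for approximating the volume of convex bodies,'' \emph{J. ACM}, vol.~38, 1991.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.
\bibitem{Ede} A.~Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~9, 1988.
\end{thebibliography}
\end{document}
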